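\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\qed}{\hfill$\Box$\\}
\newcommand{\proof}{~\\ \noindent {\bf Proof: }}
\newcommand{\tV}{\tilde{V}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\dd}{\,\text{\rm d}}
\def\P{{\sf P}}

\begin{document}

\title{A short convergence proof for the\\ quantum diffusion network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis \cite{kesidis09} added a decaying ``quantum'' term to the objective
of Wong's diffusion network \cite{wong}. He bounded the probability of any
set of states by a constant times the square root of its Gibbs measure, both
at constant temperature and under logarithmic cooling. This note proves both
results more simply, by comparing the law of the network with an unnormalized
weight that can only grow as the quantum term is switched off. At constant
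temperature the bound then follows from the sign of one derivative, with an
explicit constant and no spectral gap. Under logarithmic cooling, one use of
the Poincar\'e inequality for the uniform measure completes the proof.
\end{abstract}

\section{Introduction}

Annealing searches for the global minima of a function $V$ by running a noisy
descent while the noise is slowly reduced. Wong's network \cite{wong} does this
on a cube, and its thermal annealing was analyzed in \cite{kesidis95}. In
\cite{kesidis09}, the objective is replaced by $V-\Gamma(t)\tV$, where $\tV$
is an auxiliary function and $\Gamma$ decreases to zero. The conclusion there
is that $\P(x_t\in S)$ is at most a constant times the square root of the
Gibbs measure of $S$, uniformly in $t$ and $S$.

That proof follows the $L^2$ method of Holley, Kusuoka and Stroock
\cite{hs88,hks}, and compares the law of $x_t$ with the current equilibrium.
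The motion of $\Gamma$ produces an error term, which is weighed against the
spectral gap of the current generator by means of Gronwall's lemma and
L'H\^{o}pital's rule. Time-dependent objectives are also treated through
functional inequalities in \cite{frigerio,lowe} for Markov chains, and in
\cite{habring} for Langevin diffusions.

In this note, we remove the error term instead of estimating it. We shift
$\tV$ so that $\tV\le0$, multiply the Gibbs density of $V$ at temperature $T$
by $e^{\Gamma\tV/T}$, and do not renormalize. Any decrease of $\Gamma/T$,
however abrupt, then has a favorable sign. This settles the
constant-temperature bound at once, and makes joint annealing no harder than
thermal annealing.

For the remaining thermal step we use the comparison of measures from
\cite{hs87} and the sign argument of \cite{hks}, in the form given by Fournier
and Tardif \cite[Lemma 13]{ft}. Unnormalized reference measures also have
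precedents: they appear in an entropy estimate in \cite[Lemma 5]{ft}, and
nondecreasing ones are used for Markov chains in \cite{moumeni}. Our
contribution is the choice of weight for the present problem. No annealing
theorem is assumed below.

\section{The network and its density}\label{setup}

Let $V,\tV\in C^2([-1,1]^n)$ have oscillations (supremum minus infimum) $M$
and $\tM$. The schedules $T(t)>0$ and $\Gamma(t)\ge0$ are locally absolutely
continuous, as every differentiable monotone function is. Statements about
time derivatives hold for almost every $t$. Put
\[
D:=1/T,\qquad \Lambda:=\Gamma/T,\qquad U_t:=V-\Gamma(t)\tV .
\]
With $w>0$ and $f(s):=(1-s^2)/w$, the network is
\[
\dd u^k_t=-\partial_kU_t(x_t)\dd t+\sqrt{2T(t)/f(x^k_t)}\dd W^k_t,
\qquad x^k_t=\tanh(u^k_t/w),
\]
for $1\le k\le n$, where $W$ is a standard Brownian motion. Let
\[
A(x):=\mbox{diag}(f(x^1),\dots,f(x^n)),\qquad
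|\nabla\psi|_A^2:=\nabla\psi\cdot A\nabla\psi .
\]
By It\^{o}'s rule, $x$ has generator
$\psi\mapsto T\,\mbox{div}(A\nabla\psi)-\nabla U_t\cdot A\nabla\psi$, so the
Fokker--Planck equation for its density $m_t$ is
\begin{equation}\label{FP}
\dot m_t=\mbox{div}\,[A(T\nabla m_t+m_t\nabla U_t)].
\end{equation}
We assume $m_0\in L^2$, which is the condition $z_0<\infty$ of
\cite{kesidis09}. Unmarked integrals are Lebesgue integrals over $(-1,1)^n$,
and $S$ denotes a Borel subset of this cube.

The degeneracy of $A$ at the boundary is only an effect of coordinates. Take
the product of $n$ two-dimensional spheres of radius $\sqrt w$, and let $x^k$
be the cosine of the $k$th polar angle (compare \cite{mmu}). For functions of
$x$, the Laplacian is $\Delta\psi=\mbox{div}(A\nabla\psi)$ and the squared
gradient is $|\nabla\psi|_A^2$. Volume projects to a multiple of Lebesgue
measure. Consider the diffusion with generator
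$T\Delta-\mbox{grad}\,U_t\cdot\mbox{grad}$, started from $m_0$ with uniform
longitudes. It avoids the poles, since spherical Brownian motion does and
Girsanov's theorem applies. Its projection solves the same It\^{o} equation
as $x$, with locally Lipschitz coefficients, and so has the same law. We may
therefore use two textbook facts about this closed manifold.

First, (\ref{FP}) is uniformly parabolic there, with bounded coefficients, on
each interval $[0,\tau]$. Hence $m\in C([0,\tau];L^2)\cap L^2(0,\tau;H^1)$ and
$\dot m\in L^2(0,\tau;H^{-1})$.\footnote{Lions' theorem
\cite[Theorem 10.9]{brezis} gives a weak solution in this class. By Duhamel's
formula and the bound
$\|\mathrm{grad}\,e^{s\Delta}\psi\|_\infty\le Cs^{-1/2}\|\psi\|_\infty$, its
difference $\nu_t$ from the law of the diffusion satisfies
$\|\nu_t\|\le C'\int_0^t(t-s)^{-1/2}\|\nu_s\|\dd s$ in total variation.
So $\nu=0$.}
This regularity, which is taken for granted in \cite{kesidis09}, makes the
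weighted $L^2$ norms of $m_t$ used below locally absolutely continuous. It
also justifies the product rule and integration by parts, with no boundary
terms.

Second, products of spherical harmonics diagonalize $-\Delta$, with
eigenvalues $\sum_k\ell_k(\ell_k+1)/w$ for integers $\ell_k\ge0$. Apart from
the constants, all have eigenvalue at least $2/w$. So for $\psi\in H^1$ with
Lebesgue average $\bar\psi$,
\begin{equation}\label{flat}
\int(\psi-\bar\psi)^2\le\frac w2\int|\nabla\psi|_A^2 .
\end{equation}
This inequality is not needed until Section \ref{joint-sec}.

\section{Quantum annealing at constant temperature}

Adding a constant to $\tV$ does not change the network, so we assume
\[
-\tM\le\tV\le0 .
\]
For arbitrary schedules, define
\[
\mu_t:=\frac{e^{-D(t)V}}{\int e^{-D(t)V}},\qquad
\rho_t:=\mu_t\,e^{\Lambda(t)\tV},\qquad
y_t:=\int\frac{m_t^2}{\rho_t}.
\]
The weight $\rho_t$ has mass $R_t\in[e^{-\tM\Lambda(t)},1]$. The current
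equilibrium density, written $\mu_{\Gamma(t)}$ in \cite{kesidis09}, is
$\pi_t:=\rho_t/R_t$. The quantity studied there is
\[
z_t:=\int\frac{m_t^2}{\pi_t}=R_ty_t\le y_t .
\]
Since $\rho_t$ lies below both $\mu_t$ and $\pi_t$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{CS}
\P(x_t\in S)^2\le y_t\int_S\rho_t
\le y_t\,\min\left\{\int_S\mu_t,\ \int_S\pi_t\right\}.
\end{equation}
So it suffices to bound $y_t$. With $\phi_t:=m_t/\rho_t$, equation (\ref{FP})
reads $\dot m_t=T\,\mbox{div}(\rho_tA\nabla\phi_t)$, and one integration by
parts yields
\begin{equation}\label{energy}
\dot y_t=2\int\phi_t\dot m_t-\int\phi_t^2\dot\rho_t
=-2T\int|\nabla\phi_t|_A^2\,\rho_t-\int\phi_t^2\dot\rho_t .
\end{equation}

\begin{theorem}\label{fixed}
Let $T$ be constant and $\Gamma$ nonincreasing, and put
$K^2:=z_0\,e^{\tM\Gamma(0)/T}$. Then, for all $t\ge0$ and all $S$,
\[
z_t\le K^2\qquad\mbox{and}\qquad
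\P(x_t\in S)\le K\left(\int_S\pi_t\right)^{1/2}.
\]
\end{theorem}
\proof
Here $\dot\rho_t=\dot\Lambda(t)\tV\rho_t\ge0$, so $\dot y_t\le0$ by
(\ref{energy}). Thus $z_t\le y_t\le y_0=z_0/R_0\le K^2$, and (\ref{CS})
applies.
\qed

This gives Theorem 3.1 and Corollary 3.1 of \cite{kesidis09}; see Section
\ref{disc-fixed} for the form of the former.

\section{Joint annealing to the ground states}\label{joint-sec}

The next result is Theorem 4.1 of \cite{kesidis09}, with the conditions
$T(0)>2M$ and $\Lambda\to0$ relaxed. Note that $1/\ln2<2$.

\begin{theorem}\label{joint}
Let $D(t)=\log_2(2+t)/T(0)$ with $T(0)>M/\ln2$. Suppose that $\Lambda$ is
bounded and that either $\Gamma$ or $\Lambda$ is nonincreasing. Then
$K^*:=\sup_t y_t^{1/2}$ is finite and, for all $t\ge0$ and all $S$,
\[
\P(x_t\in S)\le K^*\left(\int_S\mu_t\right)^{1/2}.
\]
\end{theorem}
\proof
In either case $\dot\Lambda\le\Gamma(0)\dot D$, so the weight can decrease
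only slowly:
\begin{equation}\label{slow}
-\frac{\dot\rho_t}{\rho_t}
=\dot D\left(V-\int V\mu_t\right)+\dot\Lambda\,|\tV|
\le\big(M+\tM\Gamma(0)\big)\dot D=:r_t .
\end{equation}
Let $B:=\exp(\tM\sup\Lambda)$, so that $1/R_t\le B$ and
$\sup\rho_t\le Be^{MD}\inf\rho_t$. For every constant $c$ we have
$\int(\phi_t-c)^2\rho_t=y_t-2c+c^2R_t\ge y_t-1/R_t$. Taking $c=\bar\phi_t$ and
using (\ref{flat}),
\[
y_t-\frac1{R_t}\le(\sup\rho_t)\int(\phi_t-\bar\phi_t)^2
\le\frac{wB}2\,e^{MD}\int|\nabla\phi_t|_A^2\,\rho_t .
\]
Inserting the last two displays in (\ref{energy}) gives
\begin{equation}\label{ode}
\dot y_t\le r_ty_t-\kappa_t\left(y_t-\frac1{R_t}\right),
\qquad \kappa_t:=\frac{4Te^{-MD}}{wB}.
\end{equation}
Now $e^{MD}=(2+t)^a$ with $a:=M/(T(0)\ln2)<1$, so
$r_t/\kappa_t=\mbox{O}(t^{a-1}\ln t)\to0$. Choose $t_0$ such that
$r_t\le\kappa_t/2$ for $t\ge t_0$. From then on
$\dot y_t\le\kappa_t(B-y_t/2)$, so $y$ decreases whenever it exceeds $2B$.
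Hence $y$ never exceeds the larger of $2B$ and $\max_{[0,t_0]}y$, and
(\ref{CS}) applies.
\qed

For $\theta>0$ and $S=\{V\ge\inf V+\theta\}$, we have
\[
\int_S\mu_t\le\frac{2^n\,e^{-\theta D(t)/2}}
{\mbox{vol}\{V<\inf V+\theta/2\}}\to0 .
\]
So $V(x_t)\to\inf V$ in probability. Inequality (\ref{ode}) also identifies
the limit of $z_t$.

\begin{corollary}\label{limit}
In the setting of either theorem, if $\Lambda(t)\to0$, then $z_t\to1$.
\end{corollary}
\proof
For constant $T$, the derivation of (\ref{ode}) is valid with $r_t=0$. In
both settings $y$ is bounded, $r_t/\kappa_t\to0$, $R_t\to1$ and
$\int_0^\infty\kappa_t\dd t=\infty$. Given $\varepsilon>0$, we therefore have
$\dot y_t\le-\kappa_t(y_t-1-\varepsilon)$ for large $t$, which forces
$\limsup y_t\le1+\varepsilon$. Finally, $1=(\int m_t)^2\le z_t\le y_t$.
\qed

\section{Discussion: Relation to the original statements}

\subsection{The constant-temperature bound}\label{disc-fixed}

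Theorem 3.1 of \cite{kesidis09} gives an upper bound $\mbox{O}(1/b_t)$, where
\[
b_t:=1+\frac{\tM\,\dot\Gamma(t)}{2T\gamma(\Gamma(t))}\le1
\]
and $\gamma(\Gamma)$ is the spectral gap of the generator. It is printed as a
bound on $\dot z_t$, but the quantity estimated in its proof, and used
afterwards, is $z_t$. The bound is meaningful where $b_t>0$, and there Theorem
\ref{fixed} gives $z_t\le K^2\le K^2/b_t$. The upper bound as printed follows
too. Where $b_t>0$,
\[
\dot z_t\le\dot R_ty_t\le K^2\tM|\dot\Gamma(t)|/T\le2K^2\gamma(\Gamma(t)),
\]
and the Rayleigh quotient of any fixed nonconstant smooth function bounds
$\gamma$ on $[0,\Gamma(0)]$. The further assertion $\lim z_t\le1$, made in the
proof of Corollary 3.1 there, is contained in Corollary \ref{limit}.

The original proof uses $\dot\Gamma(t)\to0$, which a nonincreasing
differentiable schedule need not satisfy. The proof above never refers to the
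speed at which $\Gamma$ decreases.

\subsection{The joint schedules}

Quantum schedules are taken to be nonincreasing and differentiable in
\cite[Section 3]{kesidis09}. The statement of Theorem 4.1 there does not repeat
this, but its proof refers back to that section, and the signed term
$\tM\dot\Lambda$ in its estimate presupposes $\dot\Lambda\le0$. Theorem
\ref{joint} covers both readings, monotone $\Gamma$ and monotone $\Lambda$. In
fact, monotonicity enters only in (\ref{slow}). With
$r_t:=M\dot D+\tM\max\{\dot\Lambda,0\}$, the same proof covers every bounded
$\Lambda$ such that $\max\{\dot\Lambda,0\}=\mbox{o}(Te^{-MD})$. Neither proof
addresses schedules that oscillate arbitrarily fast.

Finally, the gap estimate of \cite{kesidis09} has $2M$ in the exponent where
(\ref{ode}) has $M$. With the base-two logarithm in $D$, that estimate calls
for $T(0)>2M/\ln2$. Theorem \ref{joint} includes the whole stated range
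$T(0)>2M$. We do not seek the optimal threshold, which for thermal annealing
of a smooth objective is found in \cite{hks}.

\begin{thebibliography}{99}

\bibitem{brezis}
H. Brezis.
{\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, 2011.

\bibitem{ft}
N. Fournier and C. Tardif.
On the simulated annealing in $\mathbb{R}^d$.
arXiv:2003.06360, 2020.

\bibitem{frigerio}
A. Frigerio and G. Grillo.
Simulated annealing with time-dependent energy function.
{\em Math. Z.}, 213:97--116, 1993.

\bibitem{habring}
A. Habring and M. Zach.
Forward-KL convergence of time-inhomogeneous Langevin diffusions.
arXiv:2601.22349, 2026.

\bibitem{hks}
R. Holley, S. Kusuoka and D. Stroock.
Asymptotics of the spectral gap with applications to the theory of simulated
annealing.
{\em J. Funct. Anal.}, 83:333--347, 1989.

\bibitem{hs87}
R. Holley and D. Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
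{\em J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{hs88}
R. Holley and D. Stroock.
Simulated annealing via Sobolev inequalities.
{\em Comm. Math. Phys.}, 115:553--569, 1988.

\bibitem{kesidis95}
G. Kesidis.
Analog optimization with Wong's stochastic neural network.
{\em IEEE Trans. Neural Networks}, 6:258--260, 1995.

\bibitem{kesidis09}
G. Kesidis.
A quantum diffusion network.
arXiv:0908.1597, 2009.

\bibitem{lowe}
M. L\"owe.
Simulated annealing with time-dependent energy function via Sobolev
inequalities.
{\em Stochastic Process. Appl.}, 63:221--233, 1996.

\bibitem{mmu}
A. Mijatovi\'c, V. Mramor and G. Uribe Bravo.
Projections of spherical Brownian motion.
arXiv:1806.00266, 2018.

\bibitem{moumeni}
N. Moumeni.
Quantitative merging for time-inhomogeneous Markov chains in non-decreasing
environments via functional inequalities.
arXiv:2404.11432, 2024.

\bibitem{wong}
E. Wong.
Stochastic neural networks.
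{\em Algorithmica}, 6:466--478, 1991.

\end{thebibliography}

\end{document}
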